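\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{The Major Players of a Game with Interval Decisions:\\ Oceanic Approximation and the Shapley-Shubik Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voting rule is oceanic if, apart from a few major players, it only matters how many members cast each vote. We prove that every monotone rule with votes and outcome in $[0,1]$ is approximately oceanic, with one set of major players for all distributions of independent, identically distributed votes. The approximation allows an expected error $\delta$ and a shift of the votes by $\eps$, in which an $\eps$-share also moves from $0$ to $1$. For small $\eps$ and $\delta$ the number of major players needed in the worst case is
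\[
\exp\Theta\Big(\tfrac1\eps\,\ln\tfrac1\delta\,\ln\tfrac1{\max\{\eps,\delta\}}\Big),
\]
however large the committee is. The major players can be read off from a Shapley-Shubik like index that comes from a roll call with correlated votes. We determine all roll calls with conditionally i.i.d.\ votes that find the major players. No roll call with i.i.d.\ votes does so, which rules out the established index for interval decisions. For simple games the classical index works, and the case without major players is the sharp threshold theorem of Kalai and Lifshitz.

\medskip
\noindent{\it Math. Subj. Class.}: 91A12, 91B12, 06E30.

\noindent{\it JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}

Suppose that a large committee has to fix a tax rate. Each member names a number in $[0,1]$, and a monotone rule turns these numbers into a decision. The rule may involve chambers, districts, a chair and exceptions of any kind. Which members matter as individuals, and which matter only as part of the crowd? A power index should answer this question. For weighted majority games the Shapley-Shubik index \cite{SS54} does: as the small weights tend to zero, the game approaches an \emph{oceanic game}, with some major players and an anonymous ocean of minor ones, and the index converges along with it \cite{ShSh78,MS78}.

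The index was carried over to $(j,k)$ simple games \cite{FZ03} in \cite{Fre05} and to interval simple games in \cite{Kurz14}, in both cases through a roll call with independent uniform votes. Kurz, Moyouwou and Touyem \cite{KMT19} axiomatized the resulting index $\Psi$, see also \cite{KMT20}. They made two further observations. First, the classical axioms continue to hold if the uniform votes are replaced by other exchangeable votes. This choice is immaterial for simple games \cite{Hu06,KN18}, but it changes the index once there is a third option. Second, $\Psi$ only evaluates a game on the boundary of $[0,1]^n$, and they asked how this should be interpreted. So it is unclear what a small value of such an index says about a player, and which roll call one should use, cf.\ \cite{Kurz16}.

We address both points through a structure theorem. Call a game $(\eps,\delta)$-oceanic outside a coalition $S$ if, for i.i.d.\ votes, a shift of size $\eps$ in favor of the proposal outweighs, up to an expected error $\delta$, the effect of drawing all votes outside $S$ afresh. In such a shift the votes strictly between $0$ and $1$ rise by $\eps$ where the scale permits, and an $\eps$-share changes from $0$ to $1$. The same $S$ has to work for every vote distribution. We construct a roll call index $\Psi^*$ that satisfies the classical axioms and prove the following, where
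\begin{equation}\label{eq_Lambda}
\Lambda(\eps,\delta)=\frac1\eps\cdot\ln\frac1\delta\cdot\ln\frac1{\max\{\eps,\delta\}}\qquad\text{for }0<\eps,\delta\le\tfrac12 .
\end{equation}
\begin{itemize}
\item Every interval simple game is $(\eps,\delta)$-oceanic outside the set of players whose $\Psi^*$-power exceeds $e^{-C\Lambda}$, where $C$ is an absolute constant (Theorem~\ref{thm_main}). There are at most $e^{C\Lambda}$ such players. For small $\eps,\delta$ this bound is optimal up to the value of $C$, however the players are selected (Theorem~\ref{thm_lower}).
\item Conversely, a player who can be put into the ocean has small $\Psi^*$-power (Theorem~\ref{thm_converse}).
\item Among roll calls with conditionally i.i.d.\ votes we characterize those that find the major players of all games (Theorem~\ref{thm_complete}). None with i.i.d.\ votes is among them. In the appendix $\Psi$ gives vanishing power to a chair who, in the limit, decides alone under every symmetric vote distribution that does not give mass exactly $\frac13$ to $[0,\frac13]$.
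\item If players are sorted by $\Psi^*$, every sequence of games has a subsequence that converges to an oceanic game, for all vote distributions with atoms exactly at $0$ and $1$ outside a thin exceptional set (Theorem~\ref{thm_limit}).
\end{itemize}
Theorem~\ref{thm_finite} is a version of the first statement for finitely many input levels. It applies to the classical index of a simple game.

The closest earlier work concerns simple games without major players. Kalai \cite{Kalai04} showed that balanced simple games have a sharp threshold, i.e., satisfy Condorcet's jury theorem, exactly if the largest Shapley-Shubik power tends to zero. Kalai and Lifshitz \cite{KL25} found the optimal rate. Their Theorem~1.2 is the case of two input levels and $S=\emptyset$ in Theorem~\ref{thm_finite}. We follow their plan of locating a bounded set of players at one distribution and then integrating over others. For larger alphabets, Kalai and Mossel \cite{KM15} proved sharp thresholds under a symmetry assumption and asked for more general conditions. Corollary~\ref{cor_jury} gives a necessary and sufficient one for ordered votes in $[0,1]$.

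As further related work we mention Friedgut's junta theorem \cite{F98} and its version for monotone functions on $[0,1]^n$, due to Dinur and Friedgut \cite{F04}. These assume a bounded total influence under one fixed measure. Dinur and Safra \cite{DS05} obtain that assumption by perturbing the measure, and Lifshitz \cite{Lif20} uses juntas to compare two biased measures. A perturbation by atoms at $0$ and $1$, as in our Lemma~\ref{lem_junta}, occurs in Friedgut's proof \cite{F26} of the theorem of Chattopadhyay and Gurumukhani \cite{CG26} on influential coalitions. The encoding of votes by bits is from \cite{BKKKL}. In these results the relevant players depend on the measure. Here one set serves for all distributions, has optimal size, and is named by a power index.

The paper is organized as follows. Section~\ref{sec_prelim} defines shifts and oceanic games, and Section~\ref{sec_index} introduces the indices. The structure theorem, its converse and its optimality are proved in Section~\ref{sec_major}. Section~\ref{sec_consequences} treats other roll calls and limits of games. We conclude in Section~\ref{sec_conclusion} and work through an example in the appendix.

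\section{Preliminaries}\label{sec_prelim}

Let $N=\{1,\dots,n\}$ be the set of players. For a vector $x$ and $S\subseteq N$ we write $x_S$ and $x_{-S}$ for its restrictions to $S$ and $N\setminus S$. The letters $C$ and $c$ denote positive absolute constants, not always the same, and $z^+=\max\{z,0\}$. Probability spaces are enlarged whenever additional randomness is needed.

\subsection{Committee decisions}

The set $J$ of possible votes is either $[0,1]$ or a finite subset of $[0,1]$ that contains $0$ and $1$. A \emph{game on $J$} is a Borel measurable, coordinatewise non-decreasing map $v\colon J^n\to[0,1]$ with $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$. For $J=[0,1]$ this is an \emph{interval simple game}. After rescaling, $(j,k)$ simple games are games on a set with $j$ elements, and simple games are the $\{0,1\}$-valued games on $\{0,1\}$.

For a distribution $\mu$ on $J$ let $F_\mu$ be its distribution function and $\E_\mu v$ the expected outcome for i.i.d.\ votes with law $\mu$. We write $\mu\preceq\nu$ if $F_\mu\ge F_\nu$. In this case there is a coupling $A\le B$ with marginals $\mu$ and $\nu$, so that $\E_\mu v\le\E_\nu v$. The point masses at $0$ and $1$ are denoted by $\Delta_0$ and $\Delta_1$.

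\subsection{Shifts and oceanic games}

\begin{definition}
An \emph{$\eps$-shift} on $J$ is a pair of $J$-valued random variables $A\le B$ with $\Prob(A=0,B=1)\ge\eps$. For $J=[0,1]$ we require in addition that, almost surely, $B\ge A+\eps$ or $A=0$ or $B=1$.
\end{definition}

Think of $A$ and $B$ as the vote of one member before and after a change of mood. For $J=\{0,1\}$ an $\eps$-shift just raises the probability of a ``yes'' by at least $\eps$. Around any random vote $X\in[0,1]$ there is an $\eps$-shift with $A\le X\le B$: take $(0,1)$ with probability $\eps$, and $\big((X-\frac\eps2)^+,\min\{X+\frac\eps2,1\}\big)$ otherwise.

Bold letters denote vectors of $n$ independent copies, one for each player, and primes denote further independent copies. For a game $v$, a pair $A\le B$ and $S\subseteq N$ we define the \emph{reversal}
\[
R_S(A,B)=\E\big(v(\bA)-v(\bB_S,\bB'_{-S})\big)^+ .
\]
So the members of $S$ are followed individually through the change, while all others are replaced by new members. By monotonicity $R_N(A,B)=0$.

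\begin{definition}
A game $v$ on $J$ is \emph{$(\eps,\delta)$-oceanic outside $S$} if $R_S(A,B)\le\delta$ for every $\eps$-shift $(A,B)$ on $J$.
\end{definition}

Some shift is unavoidable. For simple majority, fair votes $A=B$ and fixed $S$, the reversal tends to $\frac14$. For $S=\emptyset$ the definition is a jury theorem: a more favorable population almost never produces a noticeably lower outcome.

\begin{lemma}\label{lem_chain}
Let $S,T\subseteq N$.
\begin{enumerate}
\item[(1)] If $A\le A^\circ\le B^\circ\le B$, then $R_S(A,B)\le R_S(A^\circ,B^\circ)$.
\item[(2)] If $A\le M\le B$, then $R_{S\cap T}(A,B)\le R_S(A,M)+R_T(M,B)$.
\item[(3)] For every $\eps$-shift $(A,B)$ there is an $M$ such that $(A,M)$ and $(M,B)$ are $\frac\eps2$-shifts.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from monotonicity. For (2) put $\bM^*=(\bM_S,\bM'_{-S})$, $\bB^*=(\bB_S,\bB'_{-S})$ and $\bB^{**}=(\bB^*_T,\bB''_{-T})$. The pairs $(\bA,\bB^{**})$, $(\bA,\bM^*)$ and $(\bM^*,\bB^{**})$ have the laws that define the three reversals, and $(y+z)^+\le y^++z^+$.

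For (3) choose two disjoint subevents of $\{A=0,B=1\}$ of probability $\frac\eps2$. Let $M=0$ on the first and $M=1$ on the second. Elsewhere let $M=A$ if $J$ is finite. If $J=[0,1]$, let $M=0$ if $A=0$, let $M=1$ if $A>0$ and $B=1$, and let $M=(A+B)/2$ otherwise.
\end{proof}

The next statement justifies the name. Let $\bar v(x)$ be the average of $v(\sigma x)$ over all permutations $\sigma$ of the coordinates outside $S$. The game $\bar v$ is oceanic in the literal sense: it depends only on $x_S$ and on the empirical distribution of the other votes.

\begin{proposition}\label{prop_meaning}
Let $v$ be $(\frac\eps2,\delta)$-oceanic outside $S$. Then $v$ is $(\eps,2\delta)$-oceanic outside every $T\supseteq S$, and every $\eps$-shift satisfies
\[
\E\big(v(\bA)-\bar v(\bB)\big)^+\le2\delta\qquad\text{and}\qquad\E\big(\bar v(\bA)-v(\bB)\big)^+\le2\delta .
\]
\end{proposition}
\begin{proof}
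Take $M$ from Lemma~\ref{lem_chain}(3) and permutations $\sigma,\sigma'$ of $N\setminus S$. Put $\bZ=(\bM_S,\bM''_{-S})$ and $\bY=\sigma'(\bB_T,\bB'_{-T})$. The pairs $(\sigma\bA,\bZ)$ and $(\bZ,\bY)$ have the laws that define $R_S(A,M)$ and $R_S(M,B)$. Hence $\E(v(\sigma\bA)-v(\bY))^+\le2\delta$. Identity permutations give the first claim. For the others take $T=N$, average over $\sigma'$ or over $\sigma$, and use the convexity of $z^+$.
\end{proof}

\section{Shapley-Shubik like indices with correlated votes}\label{sec_index}

In a roll call the players announce their votes in a uniformly random order $\pi$. Each player is credited with the amount by which her announcement shortens the range of outcomes that are still possible. Let $P$ be the set of predecessors of $i$ in $\pi$ and $P'=P\cup\{i\}$. For i.i.d.\ votes $\bX$ with law $\rho$ we set
\[
\Psi^\rho_i(v)=\E\Big(\big[v(\bX_P,\mathbf 1_{-P})-v(\bX_P,\mathbf 0_{-P})\big]-\big[v(\bX_{P'},\mathbf 1_{-P'})-v(\bX_{P'},\mathbf 0_{-P'})\big]\Big).
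\]
Uniform votes give the index $\Psi$ of \cite{Kurz14,KMT19} for $J=[0,1]$ and the index of \cite{Fre05} for finite $J$.

A \emph{prior} $\Pi$ is a probability measure on the distributions on $J$. It defines the index $\Psi^\Pi=\int\Psi^\rho\,d\Pi(\rho)$. By de Finetti's theorem these are the roll calls with an infinitely exchangeable sequence of votes. The proof in \cite[Section 3]{KMT19} shows that each $\Psi^\Pi$ is non-negative, efficient and anonymous, and has the null player and the transfer property. For simple games each $\Psi^\Pi$ is the Shapley-Shubik index \cite{Hu06,KN18}.

A \emph{histogram with $m$ cells} is a non-negative combination of $\Delta_0$, $\Delta_1$ and the uniform distributions on the cells $(\frac{h-1}m,\frac hm)$, $1\le h\le m$. An \emph{$(m,L)$-urn} is such a histogram of total mass one whose $m+2$ coefficients are multiples of $1/L$, and in which those of $\Delta_0$ and $\Delta_1$ are positive. There are $\binom{L+m-1}{m+1}$ of them.

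\begin{definition}
Choose $m\ge1$ with probability $2^{-m}$ and, independently, $L\ge2$ with probability $\frac1{L(L-1)}$. Then choose an $(m,L)$-urn uniformly at random. This defines a prior $\Pi^*$ on $[0,1]$, and we put $\Psi^*=\Psi^{\Pi^*}$. For finite $J$ let $\Pi_J$ be the uniform measure on the simplex of all distributions on $J$, and put $\Psi^J=\Psi^{\Pi_J}$.
\end{definition}

The prior $\Pi_J$ is known as the impartial anonymous culture \cite{GF76}.

Halfway through a roll call the relevant distributions are
\[
\rho_{t,b}=t\rho+(1-t)\Delta_b,\qquad t\in[0,1],\ b\in\{0,1\}.
\]
The \emph{occupation measure} $\omega$ of $\Pi$ is the law of $\rho_{t,b}$, where $\rho\sim\Pi$, $t$ and $b$ are independent, and $t$ and $b$ are uniform. For $Z\sim\mu$ we define two kinds of influence:
\[
I_i(\mu)=\E\big[v(1,\bZ_{-i})-v(0,\bZ_{-i})\big]\qquad\text{and}\qquad H_i(\mu)=R_{N\setminus\{i\}}(Z,Z).
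\]

\begin{lemma}\label{lem_diagonal}
We have $2\int H_i\,d\omega\le\Psi_i^\Pi(v)\le2\int I_i\,d\omega$.
\end{lemma}
\begin{proof}
Generate $\pi$ by independent uniform calling times. If $i$ is called at time $t$, each other player precedes her independently with probability $t$. So, for $X\sim\rho$ and $Z^b\sim\rho_{t,b}$,
\begin{equation}\label{eq_diagonal}
\Psi_i^\rho(v)=\int_0^1\E\big[v(X,\bZ^0_{-i})-v(0,\bZ^0_{-i})\big]+\E\big[v(1,\bZ^1_{-i})-v(X,\bZ^1_{-i})\big]\,dt .
\end{equation}
The two expectations are at most $I_i(\rho_{t,0})$ and $I_i(\rho_{t,1})$. On the other hand $H_i(\rho_{t,0})\le\E[v(\bZ^0)-v(0,\bZ^0_{-i})]$ and $H_i(\rho_{t,1})\le\E[v(1,\bZ^1_{-i})-v(\bZ^1)]$, and these bounds are $t$ times the two expectations.
\end{proof}

What matters about a prior is how much time its roll call spends in the following sets.

\begin{definition}
Let $0<\gamma\le\frac12$ and let $\kappa$ be a measure on $J$ of mass $1-\gamma$. For $J=[0,1]$ we require $\kappa$ to be a histogram, with $m$ cells say. The set
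\[
W=\{\mu:\ \kappa+\gamma\Delta_0\preceq\mu\preceq\kappa+\gamma\Delta_1\}
\]
is called a \emph{window} of width $\gamma$ (with $m$ cells). Its \emph{center} is $\kappa+\frac\gamma2(\Delta_0+\Delta_1)$.
\end{definition}

If $G$ is the distribution function of the center, then $\mu\in W$ if and only if $|F_\mu-G|\le\gamma/2$ on $[0,1)$.

\begin{lemma}\label{lem_window}
Let $W$ be a window of width $\gamma$.
\begin{enumerate}
\item[(1)] Let $J=[0,1]$, let $W$ have $m$ cells, and put $L=\lceil4/\gamma\rceil$. Then $W$ contains a window of width $\gamma/2$ whose center is an $(m,L)$-urn. For $\Pi^*$ we have $\omega(W)\ge\frac\gamma4\,2^{-m}L^{-2}\binom{L+m-1}{m+1}^{-1}$.
\item[(2)] If $|J|=j$ is finite, then for $\Pi_J$ we have $\omega(W)\ge(\gamma/2)^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Round the values $G(0),G(\frac1m),\dots,G(\frac{m-1}m),G(1-)$ down to multiples of $1/L$ and interpolate linearly. The rounded values lie in $[\frac\gamma4,1-\frac\gamma2]$, so we obtain an $(m,L)$-urn $\rho$ with $|F_\rho-G|\le\gamma/4$ on $[0,1)$. The window of width $\gamma/2$ with center $\rho$ lies in $W$, and it contains $\rho_{t,b}$ for all $t\ge1-\gamma/4$.

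(2) If $\rho\ge\kappa/(1-\frac\gamma2)$ as measures and $t\ge1-\frac\gamma2$, then $\rho_{t,b}\ge\kappa$, which implies $\rho_{t,b}\in W$. These $\rho$ form a copy of the whole $(j-1)$-dimensional simplex, scaled by $1-\frac{1-\gamma}{1-\gamma/2}\ge\frac\gamma2$.
\end{proof}

\section{Finding the major players}\label{sec_major}

We first find a bounded set of players for a single shift. Then we show that the players of small power can be removed from this set, which makes it independent of the shift.

\subsection{One shift at a time}

We use the Fourier-Walsh expansion $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$ of a bounded function of independent fair bits. Here $\alpha$ runs over the finite sets of positions and $\chi_\alpha(y)=\prod_{p\in\alpha}(2y_p-1)$. Bonami's inequality, see \cite[Chapter 9]{OD14}, gives
\begin{equation}\label{eq_bonami}
\sum_{|\alpha|\le d}\hat f(\alpha)^2\le3^d\,\|f\|_{4/3}^2 .
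\end{equation}
It extends from finitely to countably many bits by martingale convergence.

\begin{lemma}\label{lem_junta}
Let $v$ be a game on a finite set $J$ with $j$ elements, let $0<\eps,\delta\le\frac12$, and let $(A,B)$ be an $\eps$-shift on $J$. There is a set $K\subseteq N$ with
\[
|K|\le\exp\big(C\eps^{-1}\ln(1/\delta)\ln\min\{j,1/\delta\}\big)
\]
such that $R_T(A,B)\le\delta$ for all $T\supseteq K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_chain}(1) we may lower $B$. So assume that $(A,B)=(0,1)$ with probability $\eps$, and that $(A,B)=(a,a)$ with probability $(1-\eps)\rho(a)$ for $a\in J$, where $\rho$ is some distribution.

\smallskip\noindent\emph{Step 1: a distribution with small total influence.} Let $\upsilon$ be uniform on $J$ and put
\[
\mu_s=(1-\tfrac34\eps)\rho+\tfrac\eps4\upsilon+(\tfrac\eps2-s)\Delta_0+s\Delta_1,\qquad0\le s\le\tfrac\eps2 .
\]
The product rule gives $\frac d{ds}\E_{\mu_s}v=\sum_iI_i(\mu_s)$. Since $0\le v\le1$, there is a $\mu=\mu_s$ whose influences $I_i=I_i(\mu)$ satisfy $\sum_iI_i\le2/\eps$.

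\smallskip\noindent\emph{Step 2: bits.} Let $Q\colon[0,1]\to J$ be the quantile function of $\mu$. Take independent fair bits $y_{i,l}$ for $i\in N$ and $l\ge1$, and put $u_i=\sum_l2^{-l}y_{i,l}$ and $f(y)=v(Q(u_1),\dots,Q(u_n))$. Let $f_{i,l}\in[0,1]$ be half the increase of $f$ when $y_{i,l}$ changes from $0$ to $1$.

Fix the bits of the other players, so that $f$ is a non-decreasing function $\phi(u_i)$. Given $y_{i,l}=0$, the number $u_i$ has density at most $2$ on $[0,1-2^{-l}]$. Hence the average of $f_{i,l}$ over the bits of $i$ is at most
\[
\int_0^{1-2^{-l}}\big(\phi(u+2^{-l})-\phi(u)\big)\,du\le2^{-l}\big(\phi(1)-\phi(0)\big),
\]
and so $\E f_{i,l}\le2^{-l}I_i$. The Fourier coefficients of $f_{i,l}$ are the $\hat f(\alpha)$ with $(i,l)\in\alpha$. Parseval's identity and \eqref{eq_bonami} yield, for every integer $d\ge1$,
\begin{equation}\label{eq_bits}
\sum_{\alpha\ni(i,l)}\hat f(\alpha)^2\le2^{-l}I_i\qquad\text{and}\qquad\sum_{\alpha\ni(i,l),\ |\alpha|\le2d}\hat f(\alpha)^2\le9^d\,(2^{-l}I_i)^{3/2}.
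\end{equation}

\smallskip\noindent\emph{Step 3: erasing bits.} Put $\ell=\lceil\log_2\min\{j,\delta^{-2}\}\rceil$ and $\theta=\eps/(32\ell)$. If $j\le\delta^{-2}$, call all positions $(i,l)$ \emph{erasable}. Otherwise only those with $l\le\ell$ are erasable. Erase each erasable bit independently with probability $\theta$. Player $i$ is \emph{settled at} $a\in J$ if $Q(u_i)=a$ however her erased bits are filled in.

The set $Q^{-1}(a)$ is an interval of length $\mu(a)$. Suppose that it contains $u_i$ and that $i$ is not settled. Then either one of her first $\ell$ bits is erased, or her first erased bit has an index $l>\ell$ and $u_i$ is within $2^{1-l}$ of an end of the interval. The second case can occur only if $2^\ell\ge j$, and it has probability at most $\theta\sum_{l>\ell}2^{2-l}\le4\theta/j$. So $i$ is settled at $a$ with probability at least
\[
(1-\theta\ell)\mu(a)-\frac{4\theta}j\ge\Big(1-\frac\eps{32}\Big)\Big((1-\tfrac34\eps)\rho(a)+\frac\eps{4j}\Big)-\frac\eps{8j}\ge(1-\eps)\rho(a).
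\]
Let $\xi_i$ consist of the erased positions of $i$, her remaining bits, and an independent uniform number. By the last inequality we can realize $(A_i,B_i)$ as a function of $\xi_i$ in such a way that it equals $(a,a)$ only if $i$ is settled at $a$. In all other cases it equals $(0,1)$. Thus $g(\xi)=\E[f\mid\xi]$ satisfies
\[
v(\bA)\le g(\xi)\le v(\bB).
\]
Moreover, $g$ is the sum of those terms $\hat f(\alpha)\chi_\alpha$ that contain no erased position. Let $g_T$ be the part of this sum that involves only players in $T$. It is a function of $\xi_T$. The variables $g$ and $g^*=g(\xi_T,\xi'_{-T})$ have the same mean, and $g^*\le v(\bB_T,\bB'_{-T})$. Therefore
\[
R_T(A,B)\le\E(g-g^*)^+=\tfrac12\E|g-g^*|\le\|g-g_T\|_2 .
\]
If $e(\alpha)$ is the number of erasable positions in $\alpha$, we obtain
\begin{equation}\label{eq_tail}
R_T(A,B)^2\le\sum_{\alpha\not\subseteq T\times\mathbb N}(1-\theta)^{e(\alpha)}\hat f(\alpha)^2 .
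\end{equation}

\smallskip\noindent\emph{Step 4: the set $K$.} Put
\[
d=\lceil\theta^{-1}\ln(3/\delta^2)\rceil,\qquad\eta=\big(\eps\delta^2/(6\cdot9^d)\big)^2,\qquad K=\{i:I_i>\eta\},
\]
and let $T\supseteq K$. The terms of \eqref{eq_tail} with $e(\alpha)>d$ sum to at most $(1-\theta)^d\le\delta^2/3$. Terms with more than $d$ non-erasable positions exist only if $2^{-\ell}\le\delta^2$. By \eqref{eq_bits} they sum to at most
\[
\frac1d\sum_i\sum_{l>\ell}2^{-l}I_i\le\theta\delta^2\cdot\frac2\eps\le\frac{\delta^2}3 .
\]
Every other term has $|\alpha|\le2d$ and involves a player outside $K$. By \eqref{eq_bits} these sum to at most $9^d\sum_{i\notin K}I_i^{3/2}\le9^d\sqrt\eta\cdot2/\eps=\delta^2/3$. So $R_T(A,B)\le\delta$. Finally $|K|\le2/(\eps\eta)\le e^{Cd}$, which is the stated bound.
\end{proof}

\subsection{All shifts at once}

\begin{proposition}\label{prop_key}
Let $0<\eps,\delta\le\frac12$, $r=\lceil3/\delta\rceil$, $\gamma=\eps/(2r)$ and $m=\lceil4/\eps\rceil$. Put $\lambda=\Lambda(\eps,\delta)$ if $J=[0,1]$, and $\lambda=\eps^{-1}\ln(1/\delta)\ln|J|$ if $J$ is finite. Assume that the occupation measure of $\Pi$ gives mass at least $w>0$ to every window of width $\gamma$ (with $m$ cells). If $v$ is a game on $J$ and $\Psi^\Pi_i(v)\le we^{-C\lambda}$ for all $i\notin S$, then $v$ is $(\eps,\delta)$-oceanic outside $S$.
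\end{proposition}
\begin{proof}
Split a given $\eps$-shift into two $\frac\eps2$-shifts $(A,M)$ and $(M,B)$.

We claim that there is a set $K$ with $|K|\le e^{C_1\lambda}$, for an absolute constant $C_1$, and
\begin{equation}\label{eq_first_half}
R_{K\cup S}(A,M)\le\delta/3 .
\end{equation}
For finite $J$ this is Lemma~\ref{lem_junta}. For $J=[0,1]$ the interval $[A,M]$ contains a point of the grid $J'=\{0,\frac1m,\dots,1\}$. Rounding $A$ up and $M$ down therefore gives an $\frac\eps2$-shift on $J'$. As $|J'|\le5/\eps$, the claim follows from Lemma~\ref{lem_junta} for the restriction of $v$ to $J'$, together with Lemma~\ref{lem_chain}(1).

We use the second shift to remove the players in $D=K\setminus S$. Choose disjoint subevents $E_1,\dots,E_r$ of $\{M=0,B=1\}$, each of probability $\gamma$. Outside these events define $Z\in[M,B]$ as follows. For finite $J$ let $Z=M$. For $J=[0,1]$ let $Z=0$ if $M=0$, and let $Z=1$ if $M>0$ and $B=1$. In the remaining case $B-M\ge2/m$, and we let $Z$ be uniform on the leftmost cell contained in $[M,B]$. For $0\le h\le r$ extend $Z$ to a variable $Z^h$ that is $1$ on $E_1,\dots,E_h$ and $0$ on $E_{h+1},\dots,E_r$. Then
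\[
M\le Z^0\le Z^1\le\dots\le Z^r\le B .
\]
Let $\mu_h$ be the law of $Z^h$. For some $h\ge1$ we have $\E_{\mu_h}v-\E_{\mu_{h-1}}v\le1/r\le\delta/3$. The set $W=\{\mu:\mu_{h-1}\preceq\mu\preceq\mu_h\}$ is a window of width $\gamma$ (with $m$ cells). By Lemma~\ref{lem_diagonal},
\[
\int_W\sum_{i\in D}H_i\,d\omega\le\frac12\,|K|\,we^{-C\lambda}.
\]
So, if $C$ is large enough, some $\mu\in W$ satisfies $\sum_{i\in D}H_i(\mu)\le\delta/3$. For $Y\sim\mu$, repeated use of Lemma~\ref{lem_chain}(2) gives $R_{N\setminus D}(Y,Y)\le\delta/3$.

Couple $Z^{h-1}\le Y$, and let a star denote that the coordinates in $D$ of both vectors are drawn afresh. Then
\[
\big(v(\bZ^{h-1})-v(\bZ^{h-1,*})\big)^+\le\big(v(\bY)-v(\bY^*)\big)^++v(\bY^*)-v(\bZ^{h-1,*}).
\]
Taking expectations and using Lemma~\ref{lem_chain}(1), we get
\[
R_{N\setminus D}(M,B)\le R_{N\setminus D}(Z^{h-1},Z^{h-1})\le\frac\delta3+\E_\mu v-\E_{\mu_{h-1}}v\le\frac{2\delta}3 .
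\]
Since $(K\cup S)\cap(N\setminus D)=S$, Lemma~\ref{lem_chain}(2) and \eqref{eq_first_half} give $R_S(A,B)\le\delta$.
\end{proof}

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ with the following property. Let $v$ be an interval simple game and $0<\eps,\delta\le\frac12$. If
\[
\Psi_i^*(v)\le e^{-C\Lambda(\eps,\delta)}\qquad\text{for all }i\notin S,
\]
then $v$ is $(\eps,\delta)$-oceanic outside $S$. In particular, $v$ is $(\eps,\delta)$-oceanic outside a set of at most $e^{C\Lambda(\eps,\delta)}$ players.
\end{theorem}
\begin{proof}
In the notation of Proposition~\ref{prop_key} we have $L=\lceil4/\gamma\rceil\le2rm$. Hence $\binom{L+m-1}{m+1}\le(e(2r+1))^{m+1}$, and by Lemma~\ref{lem_window}(1) we can take $w=\exp(-C\eps^{-1}\ln(1/\delta))$. This proves the first claim. The second follows since $\Psi^*$ is non-negative and efficient.
\end{proof}

\begin{theorem}\label{thm_finite}
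Let $v$ be a game on a set $J$ with $j<\infty$ elements and $0<\eps,\delta\le\frac12$. If $\Psi_i^J(v)\le\delta^{Cj/\eps}$ for all $i\notin S$, then $v$ is $(\eps,\delta)$-oceanic outside $S$.
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop_key} with $w=(\gamma/2)^j$ from Lemma~\ref{lem_window}(2).
\end{proof}

Consider a simple game in which all Shapley-Shubik powers are at most $t<1$. Let a proposal pass with probability $\eta<\frac12$ and $1-\eta$ when the ``yes''-probability is $p$ and $q$, respectively. The reversal for $S=\emptyset$ is then $\eta^2$. Theorem~\ref{thm_finite} with $\eps=(q-p)/2$ and $\delta=\eta^2/2$ gives $q-p\le C\ln(1/\eta)/\ln(1/t)$, which is \cite[Theorem 1.2]{KL25}.

\subsection{Players in the ocean have little power}

\begin{lemma}\label{lem_coupling}
Let $\mu,\nu$ be distributions on $[0,1]$ with $F_\mu-F_\nu\ge2\gamma$ on $[0,1)$, and let $0<\eps\le\gamma$. Assume that $\mu$ has no atoms in $(0,1)$ and gives mass less than $\gamma$ to every subinterval of $(0,1)$ of length less than $\eps$. Then there is an $\eps$-shift with marginals $\mu$ and $\nu$.
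\end{lemma}
\begin{proof}
With probability $\gamma$ let $(A,B)=(0,1)$. Otherwise draw $u$ uniformly from $(0,1-\gamma)$ and put $A=\min\{x\in[0,1]:F_\mu(x)\ge u+\gamma\}$ and $B=\min\{x\in[0,1]:F_\nu(x)\ge u\}$. The marginals are $\mu$ and $\nu$. If $B<1$, then $F_\mu(B)\ge u+2\gamma$, so that $A\le B$. If also $A>0$, then $F_\mu(A)=u+\gamma$. Hence $\mu((A,B])\ge\gamma$, which forces $B-A\ge\eps$.
\end{proof}

\begin{theorem}\label{thm_converse}
If an interval simple game $v$ is $(\eps,\delta)$-oceanic outside $S$, then $\Psi_i^*(v)\le16\max\{\eps,\delta\}^{1/5}$ for all $i\notin S$.
\end{theorem}
\begin{proof}
Let $r=\lfloor\max\{\eps,\delta\}^{-1/5}\rfloor$. If $r<2$ the claim is trivial. Otherwise $\eps,\delta\le r^{-5}$, and it suffices to show $\Psi_i^*(v)\le8/r$. The event that $m>r$ or $L>r$ has probability at most $2/r$ under $\Pi^*$. So it remains to prove $\Psi_i^\rho(v)\le6/r$ for every $(m,L)$-urn $\rho$ with $m,L\le r$.

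Such a $\rho$ has atoms of size at least $1/r$ at $0$ and $1$, and density at most $r$ in between. Put $\mu_h=\rho_{h/r,0}$ for $0\le h\le r$ and $\mu_h=\rho_{2-h/r,1}$ for $r\le h\le2r$. Then $F_{\mu_h}-F_{\mu_{h+1}}\ge r^{-2}$ on $[0,1)$. Lemma~\ref{lem_coupling} with $\gamma=1/(2r^2)$ gives an $\eps$-shift $(A,B)$ with marginals $\mu_h$ and $\mu_{h+1}$.

Write $\phi_b(\mu)=\E\,v(b,\bZ_{-i})$ for $Z\sim\mu$, and let $1\le h\le2r-2$. The event $\{A_i=1,\,B'_i=0\}$ has probability at least $r^{-4}$ and is independent of the other players. As $i\notin S$, restricting the reversal to this event gives
\[
\phi_1(\mu_h)-\phi_0(\mu_{h+1})\le\delta r^4\le1/r .
\]
Hence every $\mu$ with $\mu_{h-1}\preceq\mu\preceq\mu_h$ satisfies
\[
I_i(\mu)\le\phi_1(\mu_h)-\phi_0(\mu_{h-1})\le\phi_0(\mu_{h+1})-\phi_0(\mu_{h-1})+1/r .
\]
These bounds sum to at most $4$. The $\mu_h$ cut the two curves $\rho_{t,0}$ and $\rho_{t,1}$ into $2r$ arcs of parameter length $1/r$, and on the last two arcs we use $I_i\le1$. Lemma~\ref{lem_diagonal} now gives $\Psi_i^\rho(v)\le6/r$.
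\end{proof}

For $S=\emptyset$, Theorems~\ref{thm_main} and~\ref{thm_converse} yield a jury theorem.

\begin{corollary}\label{cor_jury}
A sequence of interval simple games $v_s$ satisfies $\max_i\Psi^*_i(v_s)\to0$ if and only if, for every $\eps>0$, we have $\E(v_s(\bA)-v_s(\bB'))^+\to0$ uniformly over all $\eps$-shifts.
\end{corollary}

\subsection{The number of major players}

The following game is a variant of the tribes of Ben-Or and Linial \cite{BL90}. A tribe that exactly meets its quota hands the decision to a referee.

\begin{theorem}\label{thm_lower}
There is a constant $c>0$ such that the following holds for all $0<\eps,\delta\le c$. Some interval simple game is not $(\eps,\delta)$-oceanic outside any set of at most $e^{c\Lambda(\eps,\delta)}$ players. Some simple game is not $(\eps,\delta)$-oceanic outside any set of at most $\delta^{-c/\eps}$ players.
\end{theorem}
\begin{proof}
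Put $\beta=2\eps$ and $d=\lfloor\ln(1/\delta)/(16\beta)\rfloor$. For the first claim let $m$ be the largest even integer below $\min\{1/\beta,\delta^{-1/4}\}$, and for the second let $m=2$. The \emph{level} of a vote $x$ is $\min\{\lfloor mx\rfloor,m-1\}$. Let $X$ be uniform on $\{0,\dots,m-1\}$. We use the following $\beta$-shift. With probability $\beta$, independently of $X$, a player \emph{defects} and has $(A,B)=(0,1)$. Otherwise $(A,B)=(\frac Xm,\frac Xm+\beta)$ for the first claim and $(A,B)=(X,X)$ for the second, so that both votes have level $X$.

Let $\Sigma$ be a sum of $d$ independent copies of $X$. Choose an integer $h$ that maximizes $e^{h/m}\Prob(\Sigma\ge h)$, and put $g=\Prob(\Sigma\ge h)$. Then $0\le h\le d(m-1)$. By maximality,
\[
\Prob(\Sigma=h)\ge(1-e^{-1/m})g\ge\frac g{2m}\qquad\text{and}\qquad\Prob(\Sigma\ge h-sm)\le e^sg\quad\text{for }s=0,1,\dots
\]
In a group of $d$ players with $s$ defectors, the levels of $\bB$ sum to at most $\Sigma+sm$. So they reach $h$ with probability at most $(1+(e-1)\beta)^dg\le e^{2\beta d}g=:q$.

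Take $\lceil1/(2q)\rceil$ disjoint tribes of $d$ players. For each tribe and each vector of $d$ levels with sum $h$ add one more player, the \emph{referee} of this vector. The outcome is $1$ if the levels in some tribe sum to more than $h$, or if they sum to $h$ and the corresponding referee has level at least $m/2$. Otherwise the outcome is $0$. This is a game. Its number of referees is
\[
\lceil1/(2q)\rceil\,m^d\,\Prob(\Sigma=h)\ge n_0:=m^{d-1}e^{-2\beta d}/4 .
\]

Assume that the game is $(\eps,\delta)$-oceanic outside a set $S$ with $|S|\le n_0/2$. Let $T$ be the union of $S$ and all tribes. By Proposition~\ref{prop_meaning} we have $R_T(A,B)\le2\delta$. For a referee $i\notin S$ consider the event that
\begin{itemize}
\item her tribe has no defector and shows her vector of levels,
\item in every other tribe the levels of $\bB$ sum to less than $h$, and
\item $A_i$ has level at least $m/2$, while $B'_i$ has level less than $m/2$.
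\end{itemize}
The three conditions are independent, with probabilities $(1-\beta)^dm^{-d}$, at least $\frac12$, and $(1-\beta)^2/4$. On this event $v(\bA)=1$ and $v(\bB_T,\bB'_{-T})=0$. The events for different referees are disjoint. Using $1-\beta\ge e^{-2\beta}$ and $1-\beta\ge\frac12$ we obtain
\[
2\delta\ge\frac{n_0}2\cdot\frac{(1-\beta)^{d+2}}{8m^d}\ge\frac{e^{-4\beta d}}{256\,m}\ge\frac{\sqrt\delta}{256},
\]
which is false for small $\delta$. So $|S|>n_0/2$. For small $c$ we have $e^{2\beta}\le\sqrt m$ and $d\ge16$, so that $n_0/2\ge m^{d/4}$. Inserting $d$ and $m$ proves both claims.
\end{proof}

Thus the threshold in Theorem~\ref{thm_main} cannot be raised, except through the constant $C$, for any non-negative efficient index. The same holds for Theorem~\ref{thm_finite} on simple games.

\section{Other roll calls and limits of games}\label{sec_consequences}

From now on $J=[0,1]$.

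\subsection{Which roll calls find the major players}

\begin{definition}
An index $\Phi$ is \emph{complete} if for all $0<\eps,\delta\le\frac12$ there is a $\tau>0$, independent of $n$, such that an interval simple game $v$ is $(\eps,\delta)$-oceanic outside $S$ whenever $\Phi_i(v)\le\tau$ for all $i\notin S$.
\end{definition}

\begin{theorem}\label{thm_complete}
The index $\Psi^\Pi$ is complete if and only if the occupation measure of $\Pi$ gives positive mass to every window. In particular, no index $\Psi^\rho$ is complete.
\end{theorem}
\begin{proof}
Assume that every window has positive mass. For given $m$ and $\gamma$, Lemma~\ref{lem_window}(1) provides finitely many windows such that every window of width $\gamma$ with $m$ cells contains one of them. So Proposition~\ref{prop_key} applies with some $w>0$.

Conversely, let $\omega(W)=0$ for a window $W$ of width $\gamma$, whose center $\bar\mu$ has distribution function $G$. Choose nodes $0=a_0<a_1<\dots<a_p=1$ such that $G$ increases by at most $\gamma/8$ between consecutive nodes. At the last node all distribution functions are read as left limits. Let $\hat F$ be the empirical distribution function of the votes of players $2,\dots,n$. We define a game $v_n$ as follows. The outcome is $1$ if $\hat F<G-\gamma/8$ at some node. Failing this, it is $0$ if $\hat F>G+\gamma/8$ at some node. In the remaining case it is $1$ if $x_1>\frac12$ and $0$ otherwise. This rule is monotone, with $v_n(\mathbf 0)=0$ and $v_n(\mathbf 1)=1$.

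If $\mu\notin W$, then $|F_\mu-G|>3\gamma/8$ at some node, and the law of large numbers gives $I_1(\mu)\to0$ as $n\to\infty$. By Lemma~\ref{lem_diagonal} and dominated convergence, $\Psi_1^\Pi(v_n)\to0$. The other players are symmetric, so that each has power at most $1/(n-1)$.

On the other hand, Lemma~\ref{lem_coupling} gives an $\eps$-shift with marginals $\bar\mu\pm\frac\gamma{16}(\Delta_0-\Delta_1)$ for some $\eps>0$ that does not depend on $n$. Under both marginals player $1$ decides with probability tending to one, and both have atoms of size at least $\gamma/4$ at $0$ and $1$. So $\liminf_nR_\emptyset(A,B)\ge\gamma^2/16$, and $\Psi^\Pi$ is not complete.

Finally, for a single $\rho$ the distributions $\rho_{t,b}$ are totally ordered by $\preceq$. Consider the windows of width $\frac1{10}$ with centers $\frac12(\Delta_0+\Delta_1)$ and $\frac1{10}(\Delta_0+\Delta_1)+\frac45U$, where $U$ is uniform on $[0,1]$. The values at $0$ and at $1-$ show that no member of the first is comparable with a member of the second. So one of them has mass zero.
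\end{proof}

\subsection{Limits of games}

We call a distribution \emph{regular} if its atoms are exactly $0$ and $1$. We write $\mu\prec\nu$ if $\inf_{[0,1)}(F_\mu-F_\nu)>0$. A set of regular distributions is \emph{thin} if it contains at most countably many members of each set that is totally ordered by $\prec$. A game is regarded as a function on $[0,1]^{\mathbb N}$ that ignores all coordinates after the $n$th.

\begin{theorem}\label{thm_limit}
Let $v_1,v_2,\dots$ be interval simple games of any sizes, and in each of them let the players be numbered in order of non-increasing $\Psi^*$-power. Then there is a single subsequence that converges in $L^1(\mu^{\mathbb N})$ for all regular $\mu$ outside a thin set.
\end{theorem}
\begin{proof}
Let $\mathcal Q$ be the countable set of distributions with finitely many rational support points and rational weights. For $\nu\in\mathcal Q$, $k\ge0$ and rational $y\in[0,1]^k$, let $h_{s,\nu}(y)$ be the expected value of $v_s$ if the first $k$ votes are $y$ and the others are i.i.d.\ with law $\nu$. By diagonalization we may assume that all these numbers converge as $s\to\infty$. For regular $\mu$ put
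\[
\phi^-(\mu)=\sup_{\nu\in\mathcal Q,\ \nu\prec\mu}\lim_s\E_\nu v_s\qquad\text{and}\qquad\phi^+(\mu)=\inf_{\nu\in\mathcal Q,\ \mu\prec\nu}\lim_s\E_\nu v_s .
\]
Then $\phi^-\le\phi^+$. If $\mu\prec\mu'$ are regular, uniform continuity of their distribution functions on $[0,1)$ gives a $\nu\in\mathcal Q$ with $\mu\prec\nu\prec\mu'$. So $\phi^+(\mu)\le\phi^-(\mu')$, and it follows that the set where $\phi^-<\phi^+$ is thin.

Now let $\phi^-(\mu)=\phi^+(\mu)$ and $0<\delta\le\frac12$. There is a $\nu\in\mathcal Q$ with $\mu\prec\nu$ and $\E_\nu v_s-\E_\mu v_s\le\delta$ for all large $s$. By Lemma~\ref{lem_coupling} there is an $\eps$-shift $(A,B)$ with marginals $\mu$ and $\nu$ for some $0<\eps\le\frac12$. Let $S=\{1,\dots,k\}$ with $k\ge e^{C\Lambda(\eps,\delta)}$. All players outside $S$ have power at most $1/k$. Theorem~\ref{thm_main} and Jensen's inequality give $\E(v_s(\bA)-h_{s,\nu}(\bB_S))^+\le\delta$, and hence
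\[
\E\big|v_s(\bA)-h_{s,\nu}(\bB_S)\big|\le2\delta+\E_\nu v_s-\E_\mu v_s\le3\delta
\]
for large $s$. The vector $\bB_S$ takes finitely many values, at each of which $h_{s,\nu}$ converges. Thus $\limsup_{s,s'\to\infty}\E|v_s(\bA)-v_{s'}(\bA)|\le6\delta$. As $\delta$ was arbitrary, $(v_s)$ is a Cauchy sequence in $L^1(\mu^{\mathbb N})$.
\end{proof}

The limit is a function $V(\mu;x_1,x_2,\dots)$ of the vote distribution in the ocean and of the votes of countably many major players. This is the form of the oceanic games in \cite{MS78}, obtained here without any assumption of weightedness.

\section{Conclusion and open problems}\label{sec_conclusion}

For i.i.d.\ votes, and up to small shifts and errors, an arbitrary interval simple game consists of boundedly many major players and an anonymous ocean. We have determined the worst-case number of major players up to a constant in the exponent, and we have shown that a roll call index finds them.

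This gives a criterion for choosing among the many indices that satisfy the classical axioms. With two options the distinction is invisible, because the roll call passes through every vote distribution whatever the prior is. With more options an i.i.d.\ roll call follows a single curve, and a player who matters only away from this curve is overlooked. The criterion also bears on the boundary dependence noted in \cite{KMT19}. Like $\Psi$, the index $\Psi^*$ only uses the values of a game on the boundary of $[0,1]^n$, and yet it is complete. So boundary dependence as such does not hide the major players in the sense studied here.

The prior $\Pi^*$ was chosen to give the optimal rate with a short proof, and Theorem~\ref{thm_complete} allows many others. It would be good to have axioms that single out one complete index. We have not tried to optimize the exponent in Theorem~\ref{thm_converse}. Finally, our proofs use that the votes are totally ordered, and we leave open how many major players are needed in a policy space of higher dimension.

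\appendix
\section{A working example}

A chair, player $1$, presides over $n-1$ members. Let $a$ be the share of members who vote at least $\frac23$, and let $z$ be the share who vote at most $\frac13$. The outcome $v$ is $1$ if at least two of the three conditions
\[
a>\tfrac13,\qquad z<\tfrac13,\qquad x_1>\tfrac12
\]
hold, and $0$ otherwise. So the members decide if the tests for strong support and for weak opposition agree, and the chair breaks the tie if they do not.

Let the votes be i.i.d.\ with a law $\mu$ that is symmetric about $\frac12$. Then $a$ and $z$ both converge to $\mu([0,\frac13])$. Unless this number equals $\frac13$, exactly one of the two tests is passed with probability tending to one. The chair is then a dictator, both in polarized and in moderate committees.

Now let $\rho$ be uniform on $[0,1]$. Under $\rho_{t,0}$ we have $\E a=\frac13-\frac{1-t}3$ and $\E z=\frac13+\frac{2(1-t)}3$. The chair matters only if one of the tests is passed, so Hoeffding's inequality gives $I_1(\rho_{t,0})\le2e^{-2(n-1)(1-t)^2/9}$. The same bound holds for $\rho_{t,1}$, where one of the tests has to be failed. By Lemma~\ref{lem_diagonal},
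\[
\Psi_1(v)\le4\int_0^\infty e^{-2(n-1)s^2/9}\,ds\le\frac8{\sqrt{n-1}} .
\]
Restricting the votes to $\{0,\frac12,1\}$ gives a $(3,2)$ simple game, and the same computation applies to the index of \cite{Fre05}.

In contrast, $\Pi^*$ gives probability at least $\frac12$ to $\rho=\frac12(\Delta_0+\Delta_1)$, which is the only urn with $L=2$. For this $\rho$ the two tests disagree in the limit if $t>\frac23$, under $\rho_{t,0}$ as well as under $\rho_{t,1}$. For these $t$ both expectations in \eqref{eq_diagonal} tend to $\frac12$. Hence $\liminf_n\Psi_1^*(v)\ge\frac16$, so that $\Psi^*$ recognizes the chair as a major player.

\end{document}
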